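# Bias of Asymptotic Variational Objectives: Expansions of Every Order without Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online variational learning in state-space models (SSMs) can be based on the *contrast lower bound* (COLBO), an importance-weighted lower bound on the log-likelihood rate that uses $M$ samples per observation. Mastrototaro, Müller and Olsson proved that its gradient has bias $O(M^{-1})$ when the transition, emission and proposal densities are bounded above and below. We replace this bound by a nonasymptotic expansion of arbitrary order. The expansion holds for every observation record, on noncompact spaces, and without any assumption on the variance of the weights. For stationary data it yields a series in $1/M$ for the bias, up to an order determined by the moments of the weights. This restriction is necessary. In a linear Gaussian model with the locally optimal proposal, we determine exactly when the bias is $O(M^{-1})$. Beyond that threshold it is of order $M^{-\kappa}\sqrt{\log M}$, and every $\kappa\in(0,1)$ occurs.

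## 1 Introduction

The *importance-weighted autoencoder* (IWAE) of Burda et al. (2016) learns a latent-variable model by maximising the expected logarithm of an average of $M$ importance weights. Mastrototaro, Müller and Olsson (2024), henceforth MMO, adapted it to streaming data from an SSM. Their algorithm, OSIWAE, follows the gradient of the COLBO $\ell^M$, a lower bound on the log-likelihood rate $\ell$. Their main result (MMO, Theorem 3.3) states that the gradient increments, and $\nabla\ell^M$ itself, differ from their likelihood counterparts by $O(M^{-1})$. It assumes strong mixing and bounded weights, which excludes the linear Gaussian and growth models of their experiments. Chagneux et al. (2026) study a COLBO for a different variational family, also under two-sided bounds.

More is known for a single fixed target. Expansions of the IWAE gap are due to Maddison et al. (2017), Nowozin (2018) and Domke and Sheldon (2018). Daudel and Roueff (2024) and Deligiannidis et al. (2024) identify the $M^{-1}$ term in the bias of IWAE gradients and of self-normalised importance sampling, under conditions of second-moment type. The latter also bound the error for heavier tails. These results ask for fewer moments of the scores than we do, but they do not settle the sequential problem. There the sampling law contains the filter, whose derivative depends on the entire past, and the error must be integrable over the observations.

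We improve the theorem of MMO in three ways.

1. **Assumptions.** Strong mixing is replaced by drift and local mixing conditions. The weights may have infinite variance.
2. **Conclusion.** The bias is expanded to every order $J$ (Theorem 3.5). Under the assumptions of MMO the remainder is $O(M^{-J-1})$, and their theorem is the case $J=0$.
3. **Sharpness.** The rate $O(M^{-1})$ holds if the weights have $2+\varepsilon$ moments on average over the data, and two moments are needed (Theorem 3.6). Exact rates are found in a linear Gaussian model (Theorem 4.2).

Several tools are borrowed. We use a multiplicative drift condition as in Whiteley (2013). The comparison of two independent smoothing paths comes from Kleptsyna and Veretennikov (2008) and Douc et al. (2009). The covariance form of the tangent filter is standard (see Del Moral et al., 2015), and so is the use of the infinite past (see Douc and Moulines, 2012). Expected logarithms are written as Frullani integrals, as in Merhav and Sason (2020).

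Section 2 recalls the objectives, Section 3 states the general results, and Section 4 treats examples. All proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

Let $\Theta\subseteq\mathbb R^d$ be open. All gradients are taken in $\theta\in\Theta$. The hidden chain on $\mathsf X$ has initial density $m_0$ and transition density $m_\theta(x'\mid x)$ with respect to a $\sigma$-finite measure $\lambda$. The emission density on $\mathsf Y$ is $g_\theta(y\mid x)$. Given $y_{0:t}$, we write $\phi_{0:t}^\theta$ for the joint-smoothing law, $\phi_t^\theta$ for the filter, and $\psi_t^\theta=\nabla\phi_t^\theta$ for the tangent filter.

A sampling scheme consists of a probability density $r_\theta(u\mid x,y)$ with respect to a $\sigma$-finite measure $\nu$, and a weight $w_\theta(x,y,u)$, such that
$$\int w_\theta r_\theta\,d\nu=p_\theta(y\mid x):=\int m_\theta(x'\mid x)g_\theta(y\mid x')\,\lambda(dx').$$
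One example is $u=x'$ and $w_\theta=m_\theta g_\theta/r_\theta$. Another is the reparameterised scheme of MMO, in which $\nu$ is the law of the auxiliary noise and $r_\theta\equiv1$.

### 2.2 The contrast function and the COLBO

For an observation $y$ and a probability measure $\phi$ on $\mathsf X$, put
$$q(dx,du)=\phi(dx)\,r_\theta(u\mid x,y)\,\nu(du),\qquad Z=q(w_\theta),\qquad W=w_\theta/Z,\qquad \mu=Wq .$$
Thus $q$ is the sampling law, $\mu$ is the target, and $q(W)=1$. Let $W_1,W_2,\dots$ be the values of $W$ at independent draws from $q$. We write $E$ for expectation over such draws and $\mathbb E$ for expectation over the data. Define
$$V_\theta(y,\phi)=\log Z,\qquad V^M_\theta(y,\phi)=\log Z+E\log\frac{W_1+\dots+W_M}{M}.$$
The gradients of $\theta\mapsto V_\theta(y_{t+1},\phi^\theta_t)$ and $\theta\mapsto V^M_\theta(y_{t+1},\phi^\theta_t)$ are denoted by $G_\theta$ and $G^M_\theta$. They are functions of $(y_{t+1},\phi_t^\theta,\psi_t^\theta)$. The contrast $\ell(\theta)$ and the COLBO $\ell^M(\theta)$ are the limits of the time averages of $V_\theta(Y_{t+1},\phi^\theta_t)$ and $V^M_\theta(Y_{t+1},\phi^\theta_t)$. Throughout, $M\ge2$.

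## 3 Expansions of the COLBO and its gradient

### 3.1 Assumptions

**Assumption 3.1.** The densities $m_\theta$ and $g_\theta$ are positive and differentiable in $\theta$. There are functions $v:\mathsf X\to[1,\infty)$ and $h:\mathsf Y\to[1,\infty)$, a set $\mathsf K$ on which $v$ is bounded, and constants $\delta\in(0,1)$, $k\ge1$ and $C$, such that for all $\theta,x,x',y$:

- (a) $\int m_\theta(x'\mid x)g_\theta(y\mid x')e^{v(x')}\lambda(dx')\le e^{(1-\delta)v(x)+h(y)}$;
- (b) for every $R$ there is $c_R>0$, independent of $\theta$, with $c_R\le m_\theta\le c_R^{-1}$ on $\{v\le R\}^2$;
- (c) $e^{-h(y)}\mathbf 1_{\mathsf K}(x)\le g_\theta(y\mid x)\le e^{h(y)}$;
- (d) $\|\nabla\log m_\theta(x'\mid x)\|\le C(v(x)+v(x'))^k$ and $\|\nabla\log g_\theta(y\mid x)\|\le C(v(x)+h(y))^k$;
- (e) $\int e^vm_0\,d\lambda<\infty$ and $\int_{\mathsf K}m_0\,d\lambda>0$.

**Assumption 3.2.** The functions $r_\theta$ and $w_\theta$ are positive and differentiable in $\theta$. Let $r_\theta^*=w_\theta r_\theta/p_\theta(y\mid x)$. For all $p\ge1$ and all $\theta,x,y$, the function
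$$|\log w_\theta|+\|\nabla\log w_\theta\|+\|\nabla\log r_\theta\|$$
has $L^p$ norm at most $C(p+v(x)+h(y))^k$ under both $r_\theta(\cdot\mid x,y)$ and $r^*_\theta(\cdot\mid x,y)$.

Assumption 3.2 restricts only logarithms of the weights. To measure the effect of recent outlying observations, fix $\bar h\ge0$ and put
$$H_t=\max_{0\le s\le t}\Big\{\sum_{j=s}^th(y_j)-\bar h(t-s)\Big\},\qquad\text{so that}\qquad H_{t+1}=h(y_{t+1})+(H_t-\bar h)_+ .\tag{1}$$

**Assumption 3.3.** The data $(Y_t)_{t\in\mathbb Z}$ are stationary and ergodic. The variable $\bar H_t$, defined as in (1) with the supremum over all integers $s\le t$, has finite moments of all orders.

Almost sure limits under Assumption 3.3 extend to data whose law is absolutely continuous with respect to the stationary one. This covers the data of MMO, whose hidden chain has an initial density and a stationary density bounded below. Their other hypotheses give Assumptions 3.1–3.2 with $v\equiv1$, $\mathsf K=\mathsf X$ and $h\equiv\bar h$ constant. In that case $H_t$ and $W$ are bounded.

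### 3.2 The terms of the expansion

We interpolate between $V_\theta$ and $V_\theta^M$ by replacing some of the weights by their mean. For $0\le i\le M$, let
$$T_i=W_1+\dots+W_i+M-i,\qquad V^{M,i}=\log Z+E\log(T_i/M).$$
Then $V^{M,0}=V_\theta$ and $V^{M,M}=V^M_\theta$. Newton's forward-difference formula gives
$$V_\theta-V_\theta^M=\sum_{j=1}^MD_j^M,\qquad D_j^M:=-\binom Mj\sum_{i=0}^j(-1)^{j-i}\binom jiV^{M,i}.\tag{2}$$
Set $D_j^M=0$ for $j>M$. The term $D^M_j$ involves only $j$ samples. The first is a Kullback–Leibler divergence:
$$D_1^M=-M\,q\Big[\log\Big(1+\frac{W-1}M\Big)\Big]=M\,\mathrm{KL}\Big(q\,\Big\|\,\big(1-\tfrac1M\big)q+\tfrac1M\mu\Big).\tag{3}$$
The small parameter of the expansion is
$$\mathcal E_M=\mu\Big[\min\Big(\frac WM,1\Big)\,(H+\log^+W)^{2k+3}\Big].$$

### 3.3 Theoretical properties of the COLBO

We first show that the objectives exist.

**Proposition 3.4.** *Let Assumptions 3.1–3.3 hold. As the starting time tends to $-\infty$, the filter and tangent filter at time $t$ converge a.s. to limits $\bar\phi_t^\theta$ and $\bar\psi_t^\theta$. The functions*
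$$\ell(\theta)=\mathbb E\,V_\theta(Y_1,\bar\phi_0^\theta),\qquad \ell^M(\theta)=\mathbb E\,V^M_\theta(Y_1,\bar\phi_0^\theta),\qquad d_j^M(\theta)=\mathbb E\,D_j^M(Y_1,\bar\phi_0^\theta)$$
*are finite and differentiable. They and their gradients are the a.s. limits of the corresponding time averages along $(Y_{t+1},\phi_t^\theta,\psi_t^\theta)_{t\ge0}$.*

Our main result needs no assumption on the data.

**Theorem 3.5.** *Let Assumptions 3.1–3.2 hold. For each integer $J\ge0$ there is $C_J<\infty$ such that, for all $M\ge2$, $\theta$, $t$ and $y_{0:t+1}$,*
$$0\le V_\theta-V_\theta^M-\sum_{j=1}^JD_j^M\le C_J\,\mathcal E_M^{J+1},\qquad \Big\|G_\theta-G_\theta^M-\sum_{j=1}^J\nabla D_j^M\Big\|\le C_J\,\mathcal E_M^{J+1}.$$
*All terms are evaluated at $(y_{t+1},\phi_t^\theta,\psi_t^\theta)$, with $H=H_{t+1}$.*

Under the assumptions of MMO we have $\mathcal E_M\le C/M$. The remainders are then $O(M^{-J-1})$, uniformly in $t$, $\theta$ and the observations.

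The proof uses the assumptions one time step at a time, so the densities may depend on time provided the bounds are uniform. In particular, Theorem 3.5 holds along the ideal OSIWAE recursion. Indeed, its filter and tangent filter are those of the model with parameter $\theta_s+\vartheta$ at time $s$, evaluated at $\vartheta=0$.

For the asymptotic objectives, evaluate $q,\mu,W$ and $\mathcal E_M$ at $(Y_1,\bar\phi_0^\theta)$ with $H=\bar H_1$. Write $\mathbb Q_\theta(\cdot)=\mathbb E[\mu(\cdot)]$, so that $\mathbb Q_\theta(W^\alpha)=\mathbb E\,q(W^{1+\alpha})$. Define
$$\kappa(\theta)=\sup\{\alpha\ge0:\mathbb Q_\theta(W^\alpha)<\infty\}.$$

**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold.*

*(i) For all $J\ge0$, $M\ge2$ and $\theta$,*
$$0\le\ell-\ell^M-\sum_{j=1}^Jd_j^M\le C_J\,\mathbb E\,\mathcal E_M^{J+1},\qquad\Big\|\nabla\ell-\nabla\ell^M-\sum_{j=1}^J\nabla d_j^M\Big\|\le C_J\,\mathbb E\,\mathcal E_M^{J+1}.$$

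*(ii) Suppose that $\sup_\theta\mathbb Q_\theta(W^\alpha)<\infty$ for some $\alpha>0$. There are differentiable functions $c_j$, $1\le j<\alpha$, such that for every $\gamma\in(0,\alpha)$, uniformly in $\theta$,*
$$\ell-\ell^M=\sum_{1\le j<\gamma}\frac{c_j}{M^j}+O(M^{-\gamma}),\qquad\nabla\ell-\nabla\ell^M=\sum_{1\le j<\gamma}\frac{\nabla c_j}{M^j}+O(M^{-\gamma}).$$
*If $\alpha>1$, then $c_1=\frac12\mathbb E\operatorname{Var}_q(W)$.*

*(iii) Conversely, let $\gamma\in(0,1]$. If $\ell(\theta)-\ell^M(\theta)=O(M^{-\gamma})$, then $\kappa(\theta)\ge\gamma$, and $\mathbb Q_\theta(W)<\infty$ when $\gamma=1$. The same conclusions hold at every $\theta$ if $\Theta$ is connected, $\kappa(\theta_0)>\gamma$ for one $\theta_0$, and $\nabla\ell-\nabla\ell^M=O(M^{-\gamma})$ uniformly.*

Part (ii) justifies extrapolation in $M$, in the spirit of Nowozin (2018). For example, if $\alpha>2$, then $2\nabla\ell^{2M}-\nabla\ell^M$ has bias $O(M^{-2})$.

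## 4 Examples

### 4.1 Nonlinear autoregressive models

On Euclidean spaces, let $m_0$ be Gaussian and
$$X_{t+1}=\mathsf A_\theta(X_t)+U_t,\qquad Y_t=\mathsf B_\theta(X_t)+U_t',$$
where the noises are independent and $U_t$ is centred Gaussian. We assume the following, uniformly in $\theta$:

- $\|\mathsf A_\theta(x)\|\le\varrho\|x\|+C$ for some $\varrho<1$;
- $\mathsf B_\theta$, $\nabla\mathsf A_\theta$ and $\nabla\mathsf B_\theta$ grow at most polynomially;
- the Gaussian noise covariances, their inverses and their gradients are bounded.

**Proposition 4.1.**

*(i) Let $U'_t$ be centred Gaussian. Let the proposal be Gaussian, with mean, covariance, inverse covariance and their gradients of polynomial growth in $(x,y)$, uniformly in $\theta$. Then Assumptions 3.1–3.2 hold with $h(y)=C(1+\|y\|^2)$.*

*(ii) Let $U_t'$ have a fixed Student law, and let $r_\theta=m_\theta$. Then Assumptions 3.1–3.2 hold with $h(y)=C\log(2+\|y\|)$. Under Assumption 3.3, the hypothesis of Theorem 3.6(ii) holds for every $\alpha$.*

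*(iii) Assumption 3.3 holds, with $\bar h=\mathbb Eh(Y_0)+1$, for stationary data with geometrically decaying Rosenblatt mixing coefficients such that $h(Y_0)$ has all moments.*

Case (ii) is a class of noncompact models in which the bias has a complete asymptotic series in $1/M$. By case (i) and the remark on time dependence, Theorem 3.5 covers the growth model when its linear coefficient is bounded in modulus by some $\varrho<1$.

### 4.2 Linear Gaussian SSM

Consider the scalar model
$$X_{t+1}=\theta_1X_t+\theta_2U_t,\qquad Y_t=X_t+\theta_3U'_t,$$
with standard Gaussian noises and Gaussian $m_0$. Let $\Theta$ have compact closure in $(0,1)\times(0,\infty)^2$. The data come from the stationary model with parameter $\theta^*$. We use the locally optimal proposal, so that $w_\theta=p_\theta(y\mid x)$.

The stationary Kalman filter is $\bar\phi_0^\theta=N(\hat x_0,P)$. Put
$$F=\theta_1^2P+\theta_2^2+\theta_3^2,\qquad\rho=\theta_1\sqrt{P/F}\in(0,1),\qquad s^2=\mathbb E(Y_1-\theta_1\hat x_0)^2/F .$$
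Thus $s^2$ is the ratio of the actual innovation variance to the one predicted by the model. Let $\kappa>0$ and $-\kappa'<0$ be the roots of
$$\rho^2s^2x^2+\rho^2(s^2-1)x-1=0,\tag{4}$$
and let $A=\sqrt{\kappa/\pi}\,(1-\rho^2)^{-\kappa/2}(1+\kappa/\kappa')^{-1/2}$.

**Theorem 4.2.** *The root $\kappa$ equals $\kappa(\theta)$, and $\nabla\kappa\ne0$. At a given $\theta$,*
$$\nabla\ell-\nabla\ell^M=O(M^{-1})\quad\Longleftrightarrow\quad\kappa>1\quad\Longleftrightarrow\quad2\rho^2s^2<1+\rho^2 .$$
*In that case $1+2c_1=[(1-\rho^2)(1+\rho^2-2\rho^2s^2)]^{-1/2}$. If $\kappa\in(0,1)\cup(1,2)$, then*
$$\nabla\ell-\nabla\ell^M=\mathbf 1_{\{\kappa>1\}}\frac{\nabla c_1}M-\Big(\frac{\pi A\,\nabla\kappa}{(1+\kappa)\sin\pi\kappa}+o(1)\Big)\frac{\sqrt{\log M}}{M^\kappa}.$$
*If $\kappa=1$, then $\nabla\ell-\nabla\ell^M=-\big(\tfrac13A\,\nabla\kappa+o(1)\big)M^{-1}(\log M)^{3/2}$.*

Dividing both true noise scales by $s$ leaves $\rho$ unchanged and gives the variance ratio $s^2$. As $s$ varies, $\kappa$ takes every positive value. So the $O(M^{-1})$ rate is lost when the noise is sufficiently underestimated. By Jensen's inequality, the locally optimal proposal minimises every $\mathbb Q_\theta(W^\alpha)$, so no other proposal has a larger $\kappa$. At the true parameter, $\kappa=1/\rho$. Even there, the error after the $M^{-1}$ term is not $O(M^{-2})$ when $\rho>1/2$.

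## 5 Conclusion

The gradient bias of the COLBO can be expanded to every order under drift and local mixing conditions. Its rate depends on moments of the weights averaged over the data, and misspecification can make it much slower than $M^{-1}$. Like the theorem of MMO, our results concern exact filters. The additional error of a particle implementation is not treated here.

## Appendix A Proofs for Section 3

The argument has the following parts.

- Section A.1 fixes conventions.
- Section A.2 bounds the filter and its derivative and proves forgetting.
- Section A.3 proves Proposition 3.4.
- Section A.4 proves Theorems 3.5 and 3.6.
- Section A.5 contains two elementary lemmas.

### A.1 Notation

Assumptions 3.1–3.2 are in force, and we often omit $\theta$. The positive constants $C$ and $c$ may change from line to line. They do not depend on $\theta$, $t$, $p$, $M$ or the observations. In Section A.4 they may depend on $J$ and $\gamma$. Constants $C_M$ may depend on $M$.

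A filter may be started from $m_0$ at any time $t_0\le t$. The maximum in (1) then runs over a record beginning at $t_0$ or earlier. Lengthening the record only increases $H_t$. Since $H_t\ge1$, we may write $e^{CH_t}$ for $Ce^{CH_t}$.

For a signed measure $\eta$, possibly vector-valued, let
$$\|\eta\|_v=\sup\{\|\eta(f)\|:|f|\le e^{\delta v/4}\}.$$
Put $h_j=h(y_j)$ and $Q_j(x,dx')=m(x'\mid x)g(y_j\mid x')\lambda(dx')$.

### A.2 Moments and forgetting of the filter and its derivative

**Lemma A.1.** *For $t_0\le s\le t$,*
$$\phi_t(e^v)\le Ce^{2H_t}\phi_t(\mathsf K),\qquad\phi_{t_0:t}\Big[\exp\Big(\delta\sum_{j=s}^tv(X_j)\Big)\Big]\le e^{C(H_t+t-s)}.\tag{5}$$

*Proof.* Let $R_0=\sup_{\mathsf K}v$ and $e^{-b_0}=c_{R_0}\lambda(\mathsf K)\in(0,1]$. For $R\ge R_0$, conditions (b) and (c) give
$$Q_j(x,\mathsf K)\ge c_R\lambda(\mathsf K)e^{-h_j}\quad\text{if }v(x)\le R.\tag{6}$$
By (a),
$$\phi_tQ_{t+1}e^v\le e^{h_{t+1}}\big(e^R\phi_t(v\le R)+e^{-\delta R}\phi_t(e^v)\big).$$
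Divide by $\phi_tQ_{t+1}\mathbf 1_{\mathsf K}$. Use (6) at level $R$ for the first term and at level $R_0$ for the second. With $u_t=\phi_t(e^v)/\phi_t(\mathsf K)$, this gives
$$u_{t+1}\le e^{2h_{t+1}}\Big(\frac{e^R}{c_R\lambda(\mathsf K)}+e^{b_0-\delta R}u_t\Big).$$

Choose $R$ with $e^{b_0-\delta R}\le e^{-2\bar h}/2$. By (c) and (e), we can then choose $C\ge2e^R/(c_R\lambda(\mathsf K))$ such that $u_{t_0}\le Ce^{2h_{t_0}}$. If $u_t\le Ce^{2H_t}$, then by (1),
$$u_{t+1}\le\tfrac C2e^{2h_{t+1}}\big(1+e^{2(H_t-\bar h)}\big)\le Ce^{2H_{t+1}}.$$
This proves the first bound.

The smoothing law of $X_{s:t}$ is the normalisation of $\phi_s\otimes Q_{s+1}\otimes\dots\otimes Q_t$. Integrating backwards with (a) shows that the unnormalised integral in the second bound is at most $\phi_s(e^v)\prod_{j>s}e^{h_j}$. By (6), the normalising constant is at least $\phi_s(\mathsf K)\prod_{j>s}e^{-b_0-h_j}$. To conclude, use the first bound and $H_s+\sum_{j=s+1}^th_j\le H_t+\bar h(t-s)$. ∎

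Let $X$ and $X'$ be independent smoothing paths ending at time $t$, possibly with different starting times. Fix a level $R$. Call a time $j$, later than both starting times, *good* if $v\le R$ at all four points $X_{j-1},X_j,X'_{j-1},X'_j$. Given the paths, independently declare each good $j$ a *cut* with probability
$$\frac{c_R^2}{m(X_j\mid X_{j-1})\,m(X_j'\mid X'_{j-1})}\in[c_R^4,1].$$
The *past* of $j$ consists of both paths and all cut indicators before time $j$. Its *future* consists of both paths from time $j$ on and the indicators after $j$.

**Lemma A.2.**

*(i) Given that $j$ is a cut, its past and future are independent. The law of the future is invariant under exchanging the two paths. If the starting times agree, so is the law of the past.*

*(ii) The level $R$ can be chosen so that, whenever both paths start no later than $t-2n$,*
$$\Pr\big(\text{no cut in }(t-2n,t-n]\big)\le e^{CH_t-cn}.$$

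*Proof.* On the event that $j$ is a cut, the cut probability cancels the two transition densities from $j-1$ to $j$. The joint density is therefore a function of the past times a function of the future. These factors have the stated symmetries, which proves (i).

If fewer than $n/2$ times in $(t-2n,t-n]$ are good, then
$$\sum_{j=t-2n}^t\big(v(X_j)+v(X_j')\big)\ge Rn/4 .$$
By (5), this has probability at most $e^{C(H_t+n)-\delta Rn/4}$, where $C$ does not depend on $R$. Take $R$ large. If at least $n/2$ times are good, the conditional probability of no cut is at most $(1-c_R^4)^{n/2}$. ∎

**Proposition A.3.** *We have $\psi_t=\sigma_t\phi_t$ for a function $\sigma_t$ with $\phi_t(\sigma_t)=0$ and*
$$\|\sigma_t\|_{L^p(\phi_t)}\le C(p+H_t)^{k+1},\qquad p\ge1.\tag{7}$$
*For two filters started no later than $t-2n$,*
$$\|\phi_t-\phi_t'\|_v+\|\psi_t-\psi_t'\|_v\le e^{CH_t-cn}.\tag{8}$$

*Proof.* Write $H=H_t$, and let $E$ refer here to the paths and cuts. Let
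$$S_i(X)=\nabla\log\{m(X_i\mid X_{i-1})g(y_i\mid X_i)\},$$
with the factor $m$ omitted for $i=t_0$. Since $h_i\le H+\bar h(t-i)$, condition (d), (5) and Lemma A.8(i) give
$$\|S_i\|_p\le C(p+H+t-i)^k.\tag{9}$$

Apply Lemma A.9 to the complete-data density, with the prior path density as reference. This is allowed by (c) and (9), and it gives Fisher's identity. Apply the lemma again with the smoothing density as reference. We obtain $\psi_t(f)=\sum_i\operatorname{Cov}(f(X_t),S_i(X))$ for bounded $f$. Hence $\sigma_t=\sum_i\sigma_{t,i}$, where
$$\sigma_{t,i}(X_t)=E[S_i(X)-S_i(X')\mid X_t]$$
and $X'$ is an independent copy of $X$.

Suppose the last cut is at $j>i$. Apart from $j$ being a cut, this event and $X_t$ are determined by the future of $j$. The difference $S_i(X)-S_i(X')$ is an antisymmetric function of the past. By Lemma A.2(i), this event contributes zero to $\sigma_{t,i}$.

Only the event of no cut in $(i,t]$ remains. Put $l=t-i$. Hölder's inequality, (9) and Lemma A.2(ii) with $n=\lfloor l/2\rfloor$ yield
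$$\|\sigma_{t,i}\|_{L^p(\phi_t)}\le C(p+H+l)^ke^{(CH-cl)/p}.\tag{10}$$
Replace $p$ by $p+H$ and sum over $l$ to obtain (7).

For (8), let $X$ and $X'$ have the two starting times, and condition on the first cut in $(t-2n,t-n]$. By Lemma A.2 and the Cauchy–Schwarz inequality, every function $\Phi$ of $x_{t-n:t}$ satisfies
$$\|E\Phi(X)-E\Phi(X')\|\le\big(\|\Phi(X)\|_2+\|\Phi(X')\|_2\big)e^{CH-cn}.\tag{11}$$
Let $|f|\le e^{\delta v/4}$. By (5), $f$ has $L^4$ norm at most $e^{CH}$ under both filters. Taking $\Phi=f(x_t)$ gives the bound for the filters.

For the tangent filters, consider the sum of covariances. By (10) with $p=2$, the terms with $l\ge n$ total at most $e^{CH-cn}$ for either starting time. For each of the $n$ other terms, apply (11) to $f$, $S_i$ and $fS_i$, using (9). The resulting powers of $n$ are absorbed by decreasing $c$. ∎

### A.3 Existence of the COLBO

Call $(y,\phi,\psi)$ *$H$-regular* if $h(y)\le H$ and $\psi=\sigma\phi$ with $\phi(\sigma)=0$, and if
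$$\phi(e^v)\le C_0e^{2H}\phi(\mathsf K),\qquad\|\sigma\|_{L^p(\phi)}\le C_0(p+H)^{k+1}\quad(p\ge1).$$
We fix $C_0$ so that $(y_{t+1},\phi_t,\psi_t)$ is always $H_{t+1}$-regular. This is possible by (5), (7) and $H_t\le H_{t+1}+\bar h$.

For a regular triple, define
$$a=\sigma+\nabla\log r,\qquad G=\mu(a+\nabla\log w),\qquad b=a+\nabla\log w-G,$$
$$B=1+\|a\|+\|b\|+|\log W|.$$
The functions $a$ and $b$ play the role of the scores of $q$ and $\mu$. Subscripts on $a$, $b$ and $B$ refer to the independent draws from $q$.

**Lemma A.4.** *For an $H$-regular triple, $q(a)=\mu(b)=0$, $|\log Z|\le CH$, $\|G\|\le CH^{k+1}$, and*
$$\|B\|_{L^p(q)}+\|B\|_{L^p(\mu)}\le C(p+H)^{k+1},\qquad p\ge1.\tag{12}$$

*Proof.* We have $p_\theta(y\mid x)\le e^H$. By (6), $Z\ge\phi(\mathsf K)e^{-b_0-H}\ge e^{-CH}$. Hence $|\log Z|\le CH$ and $\mu\le e^{CH}\phi\otimes r^*$.

Lemma A.8(i) gives $\|v\|_{L^p(\phi)}\le C(p+H)$. By Assumption 3.2, the functions $a$, $\nabla\log w$ and $\log W$ therefore have $L^p$ norms at most $C(p+H)^{k+1}$ under $q$ and under $\phi\otimes r^*$. Lemma A.8(ii) transfers these bounds to $\mu$. The bound on $G$ and (12) follow.

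The score of $r$ has mean zero by Lemma A.9, so $q(a)=0$. Finally, $\mu(b)=0$ by the definition of $G$. ∎

Put $G^{M,0}=G$ and, for $1\le i\le M$,
$$G^{M,i}=G+i\,E\big[a_1\log T_i+(b_1-a_1)W_1/T_i\big].\tag{13}$$

**Lemma A.5.** *At $(y_{t+1},\phi_t,\psi_t)$, the gradient of $V^{M,i}$ is $G^{M,i}$. On $H$-regular triples with a given $y$, both $V^{M,i}$ and $G^{M,i}$ are bounded by $C_MH^{2k+2}$. Both are Lipschitz in $(\phi,\psi)$ for $\|\cdot\|_v$, with constant $e^{C_MH}$.*

*Proof.* We have $|\log(T_i/M)|\le\sum_{l\le i}|\log W_l|$ and $W_1/T_i\le1$. So the size bounds follow from Lemma A.4.

Write $Z$ as the integral of $\phi_{t_0:t}\,rw$, and apply Lemma A.9 with reference density $\phi_{t_0:t}\,r^*$. This density is continuous in $\theta$, because $p_\theta(y\mid x)$ is continuous by Scheffé's lemma and (c). The integrability condition follows from $p_\theta(y\mid x)\le e^H$, (9) and Assumption 3.2. Conditioning on $X_t$ replaces the path score by $\sigma_t$. Thus $\nabla\log Z=G$ and $\nabla\log W=b-a$. A further application, with reference density $(\phi_{t_0:t}\,r)^{\otimes i}$, gives (13).

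For the Lipschitz bounds, note that
$$Z=\phi[p_\theta(y\mid\cdot)],\qquad ZG=\psi[p_\theta(y\mid\cdot)]+\phi\big[p_\theta(y\mid\cdot)\,r^*(\nabla\log(wr))\big],\qquad Z\ge e^{-CH}.$$
Hence $\log Z$ and $G$ are $e^{CH}$-Lipschitz. Integrating out the auxiliary variables gives
$$V^{M,i}=\log(Z/M)+\phi^{\otimes i}(F_1),$$
$$G^{M,i}=G+i\,(\psi\otimes\phi^{\otimes(i-1)})(F_1)+i\,\phi^{\otimes i}(F_2-GF_3).$$
Here $F_1,F_2,F_3$ are the conditional expectations, given $x_{1:i}$, of
$$\log T_i,\qquad(\nabla\log r)_1\log T_i+(\nabla\log w)_1W_1/T_i,\qquad W_1/T_i .$$
They depend on $\phi$ only through $\log Z$, and both $\log T_i$ and $W_1/T_i$ are 1-Lipschitz in $\log Z$. By Assumption 3.2, each of the three functions, and its Lipschitz constant in $\log Z$, is at most
$$C_M\Big(H+\sum_lv(x_l)\Big)^{2k}\le C_M'H^{2k}\prod_le^{\delta v(x_l)/4}.$$
Regularity gives $\|\phi\|_v+\|\psi\|_v\le e^{CH}$. Changing one factor of each product measure at a time proves the claim. ∎

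*Proof of Proposition 3.4.* By (8), the filters and tangent filters started in the remote past are a.s. Cauchy for $\|\cdot\|_v$, uniformly in $\theta$. Call the limits $\bar\phi_t$ and $\bar\psi_t$. The first bound in (5) and the identity $\psi_t(\mathsf X)=0$ pass to the limit. So does the dual form of (7),
$$\Big|\int f\cdot d\psi_t\Big|\le C(p+\bar H_t)^{k+1}\|f\|_{L^{p/(p-1)}(\phi_t)},$$
for bounded vector-valued $f$ and $p>1$. By duality, $\bar\psi_t$ has a density with respect to $\bar\phi_t$ that satisfies (7). Thus $(Y_{t+1},\bar\phi_t,\bar\psi_t)$ is $\bar H_{t+1}$-regular.

By Lemma A.5, $V^{M,i}$ and its gradient converge uniformly in $\theta$ as the starting time tends to $-\infty$. Hence $V^{M,i}(Y_1,\bar\phi_0^\theta)$ has gradient $G^{M,i}(Y_1,\bar\phi_0^\theta,\bar\psi_0^\theta)$. Both are bounded by the integrable variable $C_M\bar H_1^{2k+2}$, so $\nabla$ and $\mathbb E$ commute.

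Birkhoff's theorem gives the limits of the stationary time averages. Replacing $(\bar\phi_t,\bar\psi_t)$ by $(\phi_t,\psi_t)$ changes the $t$-th term by at most $e^{C_M\bar H_{t+1}-ct}$. This tends to zero a.s., because stationarity and integrability imply $\bar H_t/t\to0$. All functions in the statement are linear combinations of the $\mathbb EV^{M,i}$, which completes the proof. ∎

### A.4 Bias study

Fix an $H$-regular triple and put $n=M-1$. Define $\dot D_j^M$ by (2) with $G^{M,i}$ in place of $V^{M,i}$. Then $G-G^{M,M}=\sum_j\dot D_j^M$. For $\tau>0$, let
$$L(\tau)=q(e^{-\tau W}),\qquad\Lambda(\tau)=e^\tau L(\tau)-1,$$
$$P_0(\tau)=\frac{L(\tau)-e^{-\tau}}\tau,\qquad P_1(\tau)=-q\Big[a\,\frac{1-e^{-\tau W}}\tau+(b-a)We^{-\tau W}\Big].$$
By Jensen's inequality, $\Lambda\ge0$ and $P_0\ge0$.

Let $f_1(x)=1-e^{-x}$ and $f_0(x)=\int_0^1f_1(sx)\,ds=(e^{-x}-1+x)/x$. Then $0\le f_0\le f_1\le\min(x,1)$ on $[0,\infty)$. Using $q(W)=1$ and $\mu(b)=0$, we get
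$$\begin{gathered}L=1-\tau+\tau\,\mu[f_0(\tau W)],\qquad P_0=\mu[f_0(\tau W)]-f_0(\tau),\\ P_1=\mu\big[b\,f_1(\tau W)-a\,(f_1-f_0)(\tau W)\big].\end{gathered}\tag{14}$$

**Lemma A.6.** *For $1\le j\le M$,*
$$D_j^M=\binom Mj\int_0^\infty e^{-n\tau}\Lambda^{j-1}P_0\,d\tau,\qquad\dot D_j^M=j\binom Mj\int_0^\infty e^{-n\tau}\Lambda^{j-1}P_1\,d\tau.\tag{15}$$
*Moreover,*
$$\int_0^\infty P_0\,d\tau=-q(\log W)\le CH^{k+1},\qquad\Gamma_M:=M\int_0^\infty L^{M-1}\|P_1\|\,d\tau\le C(H+\log M)^{2k+2}.\tag{16}$$

*Proof.* Frullani's identity states that $\log(x'/x)=\int_0^\infty(e^{-\tau x}-e^{-\tau x'})\,d\tau/\tau$ for $x,x'>0$. Its integrand has constant sign, so (12) justifies each use of Fubini's theorem below. The identity gives the first part of (16), and also
$$V-V^{M,i}=\int_0^\infty e^{-M\tau}\big((1+\Lambda)^i-1\big)\frac{d\tau}\tau .$$

For $i\ge1$, the variable $T'=T_i-W_1$ is positive and independent of the first draw. Since $q(a)=0$, we may replace $\log T_i$ in (13) by $\log(T_i/T')$. Use Frullani's identity, $1/T_i=\int_0^\infty e^{-\tau T_i}d\tau$ and $Ee^{-\tau T'}=e^{-n\tau}(1+\Lambda)^{i-1}$ to get
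$$G-G^{M,i}=i\int_0^\infty e^{-n\tau}(1+\Lambda)^{i-1}P_1\,d\tau .$$
The $j$-th forward differences at $i=0$ of $(1+\Lambda)^i$ and $i(1+\Lambda)^{i-1}$ are $\Lambda^j$ and $j\Lambda^{j-1}$. This proves (15).

The same computation with norms inside the integrals gives
$$\Gamma_M\le E\Big[B^*\Big(1+\sum_{i=1}^M\log\Big(1+\frac{W_i}{T_M-W_i}\Big)\Big)\Big],\qquad B^*=\max_{i\le M}B_i .$$
Choose an index with the largest weight. For every other index, $T_M-W_i\ge T_M/2$, so these indices contribute at most $2$ to the sum. The chosen index contributes at most $\log(1+e^{2B^*})\le1+2B^*$. Hence, for $p\ge2$,
$$\Gamma_M\le6E(B^*)^2\le6M^{2/p}\|B\|_{L^p(q)}^2 .$$
Take $p=2+\log M$ and use (12). ∎

**Proposition A.7.** *Let $R_J=\sum_{j>J}D_j^M$ and $\dot R_J=\sum_{j>J}\dot D_j^M$. Then $R_J\ge0$ and*
$$R_J+\|\dot R_J\|\le C\,\mathcal E_M^{J+1}.$$

*Proof.* Positivity follows from (15). Put $\eta=\min(W/M,1)$, $\varepsilon=\mu(\eta)$ and $\beta=\mu(\eta B)$.

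*Step 1: comparison with $\mathcal E_M$.* Since $\mu(W\le\frac12)\le\frac12$,
$$\varepsilon\ge\frac1{4M},\qquad\mathcal E_M\ge H^{2k+3}\varepsilon\ge\frac{H^{2k+3}}{4M}.\tag{17}$$
By (12) and Markov's inequality with $p=4j$, the event $\{B>C(4j+H)^{k+1}\}$ has $\mu$-probability at most $e^{-4j}$. On $\{j-1\le\log^+W<j\}$ we have $\eta\le e^j/M$ and $4j+H\le5(H+\log^+W)$. Summing over $j\ge1$ and using the Cauchy–Schwarz inequality gives
$$\beta\le C\mathcal E_M+\sum_{j\ge1}\frac{e^j}M\,e^{-2j}\,\|B\|_{L^2(\mu)}\le C\mathcal E_M .\tag{18}$$

*Step 2: the case $\varepsilon\le1/(16(J+2)\log M)$.* By (17), this forces $M\ge4$. For $i\ge J$ we have $\binom ni\le n^J\binom n{i-J}$. Therefore
$$\sum_{i\ge J}\binom ni\Lambda^i\le\min(1,n\Lambda)^J(1+\Lambda)^n .$$
Combining this with (15) and $j\binom Mj=M\binom n{j-1}$ gives
$$R_J+\|\dot R_J\|\le M\int_0^\infty L^n\min(1,n\Lambda)^J\big(P_0+\|P_1\|\big)\,d\tau.\tag{19}$$

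Put $z=M\tau$ and $z_0=1/(4\varepsilon)\in[1,M]$. Note that $\min(\tau W,1)\le(1+z)\eta$. For $z\le z_0$ we have $\tau\le1$ and $(1+z)\varepsilon\le\frac12$. Hence (14) gives $L\le1-\tau/2$ and
$$L^{n-1}\le e^{-z/4},\qquad n\Lambda\le e\,z(1+z)\varepsilon,\qquad P_0+\|P_1\|\le(1+z)\beta .$$
The part of (19) with $z\le z_0$ is thus at most $C\varepsilon^J\beta$. By (17) and (18), this is at most $C\mathcal E_M^{J+1}$.

For $z>z_0$, the monotonicity of $L$ gives $L^{n-1}\le e^{-z_0/4}\le M^{-J-2}$. By (16) and (17), the rest of (19) is at most
$$M^{-J-1}\Big(\int_0^\infty P_0\,d\tau+\Gamma_2\Big)\le CM^{-J-1}H^{2k+2}\le C\mathcal E_M^{J+1}.$$

*Step 3: the case $\varepsilon>1/(16(J+2)\log M)$.* For $M$ larger than some $M_0(J)$, we have $\mu(\eta;W\le\sqrt M)\le M^{-1/2}\le\varepsilon/2$. Consequently
$$\mathcal E_M\ge\tfrac\varepsilon2\big(H+\tfrac12\log M\big)^{2k+3}\ge c\,(H+\log M)^{2k+2}.$$
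For $M\le M_0(J)$, the same final lower bound follows from (17).

By the concavity of the logarithm, $R_J\le R_0\le-q(\log W)$. By (15), $\|\dot R_J\|\le\Gamma_M$. So (16) gives $R_J+\|\dot R_J\|\le C\mathcal E_M$. Since $\mathcal E_M\ge c$, this is at most $C\mathcal E_M^{J+1}$. ∎

*Proof of Theorem 3.5.* Apply Proposition A.7 to $(y_{t+1},\phi_t,\psi_t)$. By Lemma A.5, $G=G_\theta$, $G^{M,M}=G_\theta^M$ and $\dot D_j^M=\nabla D_j^M$. ∎

*Proof of Theorem 3.6.* **(i)** Apply Proposition A.7 to $(Y_1,\bar\phi_0,\bar\psi_0)$ and take expectations, using Proposition 3.4.

**(ii)** By (12) and Assumption 3.3, all moments of $H$ and $B$ under $\mathbb Q_\theta$ are bounded uniformly in $\theta$. Let $J=\lceil\gamma\rceil-1$, so that $\eta^{J+1}\le(W/M)^\gamma$. The inequalities of Jensen and Hölder give
$$\mathbb E\,\mathcal E_M^{J+1}\le M^{-\gamma}\,\mathbb Q_\theta\big[W^\gamma(H+B)^{(2k+3)(J+1)}\big]=O(M^{-\gamma})\tag{20}$$
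uniformly in $\theta$. Together with (i), this settles the case $\gamma\le1$.

Let $\gamma>1$. It remains to expand $D_j^M$ and $\dot D_j^M$ for $j\le J$. Put $N=\|(1+W)B\|_{L^\gamma(\mu)}\ge1$. By Hölder's inequality, $\sup_\theta\mathbb EN^\gamma<\infty$.

The functions $f_0$ and $f_1$ vanish at zero, and each of their derivatives is bounded on $[0,\infty)$. Their Taylor remainders after order $J$ are therefore at most $C\min(x^J,x^{J+1})\le Cx^\gamma$. By (14), both $P_0$ and $P_1$ have the form
$$\sum_{i=1}^Je_i\tau^i+O\big((N\tau)^\gamma\big),\qquad\|e_i\|\le CN^i,\tag{21}$$
for all $\tau>0$, with deterministic implied constants.

The products $P_0^j$ and $P_0^{j-1}P_1$ have the same form, with no linear term when $j\ge2$. For $N\tau\le1$, this follows by multiplying out. For $N\tau>1$, the bounds $P_0\le1$ and $P_0+\|P_1\|\le CN\tau$ show that the products are $O((N\tau)^\gamma)$, as is every term of the polynomial.

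In (15), $e^{-n\tau}\Lambda^{j-1}=e^{-(M-j)\tau}\tau^{j-1}P_0^{j-1}$. For $M\ge2J$ and real $i>0$,
$$\binom Mj\int_0^\infty e^{-(M-j)\tau}\tau^{i+j-1}d\tau=\binom Mj\frac{\Gamma(i+j)}{(M-j)^{i+j}}=O(M^{-i}).$$
For integer $i$ this is a rational function of $M$, so it can be expanded in powers of $1/M$. Thus $D_j^M$ and $\dot D_j^M$ equal polynomials in $1/M$ of degree at most $J$, without constant term, up to $O(N^\gamma M^{-\gamma})$. Their coefficients are $O(N^\gamma)$.

Take expectations and use (i) and (20). We obtain both expansions, with bounded coefficients $c_j$ for the gap and $\dot c_j$ for its gradient. The coefficient $c_1$ comes from the linear term $\frac12(\mu(W)-1)\tau$ of $P_0$, so $c_1=\frac12\mathbb E\operatorname{Var}_q(W)$.

Suppose that $\nabla c_i=\dot c_i$ for all $i<j$, where $j\le J$. The functions $M^j(\ell-\ell^M-\sum_{i<j}c_iM^{-i})$ converge to $c_j$, and their gradients converge uniformly to $\dot c_j$. Hence $\nabla c_j=\dot c_j$, and (ii) follows by induction.

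**(iii)** Let $\Phi(x)=x-\log(1+x)$. This function is nonnegative, and $\Phi(x)\ge c\min(x^2,x)$ for $x\ge0$. By (3), $D_1^M=Mq[\Phi((W-1)/M)]$. So (i) gives
$$\ell-\ell^M\ge d_1^M\ge c\,\mathbb Q_\theta[\min(W/M,1);W\ge2].$$
If the left side is $O(M^{-\gamma})$, then $\mathbb Q_\theta(W\ge M)=O(M^{-\gamma})$, and hence $\kappa(\theta)\ge\gamma$. If $\gamma=1$, multiplying by $M$ and using monotone convergence gives $\mathbb Q_\theta(W)<\infty$.

For the last assertion, (i) and (20) at $\theta_0$, with $J=0$, give $\ell(\theta_0)-\ell^M(\theta_0)=O(M^{-\gamma})$. Integrating the gradient along a polygonal path gives the same bound at every $\theta$. ∎

### A.5 Auxiliary results

**Lemma A.8.** *Let $p\ge1$ and $A\ge0$.*

*(i) If $\xi\ge0$ and $Ee^\xi\le e^A$, then $\|\xi\|_p\le A+p$.*

*(ii) If two probability measures satisfy $P'\le e^AP$, then $\|f\|_{L^p(P')}\le e\,\|f\|_{L^{p+A}(P)}$.*

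*Proof.* (i) By Markov's inequality, $(\xi-A)_+$ is stochastically dominated by a standard exponential variable, whose $L^p$ norm is at most $p$.

(ii) We have $\|f\|_{L^p(P')}\le\|f\|_{L^{p+A}(P')}\le e^{A/(p+A)}\|f\|_{L^{p+A}(P)}$. ∎

**Lemma A.9.** *Let $p_\theta$ be positive probability densities on a common space, pointwise continuous in $\theta$; we call them the reference. Let $F_\theta$ be integrable and pointwise differentiable in $\theta$, with $\sup_\theta\int\|\nabla F_\theta\|^2/p_\theta<\infty$. Then $\nabla\int F_\theta=\int\nabla F_\theta$.*

*Proof.* Let $\theta_n\to\theta$ and
$$\Delta_n=\frac{|F_{\theta_n}-F_\theta-\nabla F_\theta\cdot(\theta_n-\theta)|}{\|\theta_n-\theta\|}.$$
Then $\Delta_n\to0$ pointwise. For $\varepsilon>0$, the sets $E_n=\{\Delta_n>\varepsilon p_\theta\}$ therefore satisfy $\int_{E_n}p_\theta\to0$.

An everywhere differentiable function with integrable derivative is absolutely continuous. So we may integrate along the segment $[\theta,\theta_n]$, and the Cauchy–Schwarz inequality gives
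$$\int_{E_n}\Delta_n\le C\sup_{\theta'\in[\theta,\theta_n]}\Big(\int_{E_n}p_{\theta'}\Big)^{1/2}.$$
The right side tends to zero by Scheffé's lemma. Hence $\limsup_n\int\Delta_n\le\varepsilon$. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Take $v(x)=1+\varepsilon\|x\|^2$, and let $\mathsf K$ be the unit ball. Choose $\eta,\delta>0$ with $(1+\eta)\varrho^2<1-\delta$. We have
$$\|\mathsf A_\theta(x)+U_t\|^2\le(1+\eta)\|\mathsf A_\theta(x)\|^2+(1+\eta^{-1})\|U_t\|^2,$$
and $g_\theta$ is bounded. So (a) and (e) hold for small $\varepsilon$ and a large constant in $h$. Conditions (b)–(d) follow directly from the form of the densities.

Take $u=x'$. In both cases, $|\log g_\theta(y\mid x')|$ and the function in Assumption 3.2 are bounded by a polynomial in $v(x)+v(x')+h(y)$. Gaussian moment bounds give the required estimate under $r_\theta$, and also under $m_\theta$. By Jensen's inequality, $\log p_\theta(y\mid x)\ge\int m_\theta\log g_\theta\,d\lambda$. Hence $r^*_\theta\le e^{A}m_\theta$, where $A$ is a polynomial in $v(x)+h(y)$. Lemma A.8(ii) gives the estimate under $r_\theta^*$, after increasing $k$.

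In case (ii), the inequality $1+\|e+e'\|^2\le2(1+\|e\|^2)(1+\|e'\|^2)$ shows that $g_\theta(y\mid x')/g_\theta(y\mid x'')$ is bounded by a polynomial in $\|x'\|+\|x''\|$, uniformly in $y$ and $\theta$. Let $X''$ follow the $x'$-marginal of $q$. By Jensen's inequality,
$$W\le E\big[g_\theta(y\mid x')/g_\theta(y\mid X'')\big].$$
By regularity, each moment of this marginal is bounded by a polynomial in $H$. The same is then true of $q(W^{1+\alpha})$, which proves (ii).

For (iii) we use Theorem 1 of Yokoyama (1980). It implies that the partial sums $S_n$ of a centred stationary sequence with all moments and geometrically decaying mixing coefficients satisfy $\mathbb E|S_n|^p\le C_pn^{p/2}$ for every $p>2$. Apply it to $h(Y_{-j})-\mathbb Eh(Y_0)$, $j\ge0$. Then $\bar H_0\le\bar h+\sup_{n\ge1}(S_n-n)_+$, and
$$\mathbb E(S_n-n)_+^p\le n^{-p-4}\,\mathbb E|S_n|^{2p+4}\le C_p'n^{-2}.$$
Summing over $n$ gives all moments of $\bar H_0$. Ergodicity follows from mixing. ∎

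### B.2 Proof of Theorem 4.2

Assumptions 3.1–3.3 hold by Proposition 4.1. The variance $P$ is the positive root of the scalar Riccati equation, and $\hat x_0$ is a geometrically weighted sum of past observations. Hence $\rho$, $s$, $\kappa$ and $\kappa'$ are smooth in $\theta$. In this proof $\theta$ is fixed, and constants may depend on it.

*Step 1: the law of the weight.* Put $z=(Y_1-\theta_1\hat x_0)/\sqrt F\sim N(0,s^2)$ and $\xi=(x-\hat x_0)/\sqrt P$. Under $q$, $\xi$ is standard Gaussian. Under $\mu$, $\xi=\rho z+\sqrt{1-\rho^2}\,\zeta$ with $\zeta$ standard Gaussian. Therefore
$$\log W=c_0+\tfrac12(\xi^2-\zeta^2),\qquad c_0=-\tfrac12\log(1-\rho^2).$$

Under $\mathbb Q_\theta$, the pair $(z/s,\zeta)$ is standard Gaussian. In these coordinates, the form $\xi^2-\zeta^2$ has trace $\rho^2(s^2-1)$ and determinant $-\rho^2s^2$. By (4), its eigenvalues are $1/\kappa$ and $-1/\kappa'$. So, with independent standard Gaussians $N_1$ and $N_2$,
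$$\log W\overset{d}=c_0+T-T',\qquad T=\frac{N_1^2}{2\kappa},\qquad T'=\frac{N_2^2}{2\kappa'}.\tag{22}$$
This identifies $\kappa(\theta)$. Evaluating (4) at $x=1$ shows that $\kappa>1$ exactly when $2\rho^2s^2<1+\rho^2$. In that case Theorem 3.6(ii) applies near $\theta$, so the bias is $O(M^{-1})$. Also, (22) gives the stated value of $1+2c_1=\mathbb Q_\theta(W)$.

For $\gamma>0$, integration over $\zeta$ gives
$$\mu(W^\gamma)=\frac{e^{\gamma c_0}}{\sqrt{1+\gamma\rho^2}}\exp\Big(\frac{\omega(\gamma)z^2}{2s^2}\Big),\qquad\omega(\gamma)=\frac{\rho^2s^2\gamma(1+\gamma)}{1+\gamma\rho^2}.\tag{23}$$
Here $\omega(\kappa)=1$, $\omega'>0$, and $\omega(\gamma)/\gamma$ is strictly increasing. In particular, $\partial\kappa/\partial s<0$. Scaling $(\theta_2,\theta_3)$ by a common factor preserves the Kalman gain and $\rho$, and scales $s$ by the inverse factor. Hence $\nabla\kappa\ne0$.

*Step 2: the remainder.* From now on, let $\kappa<2$. Since $2\omega(\kappa/2)<\omega(\kappa)=1$, we may choose $\kappa/2<\gamma<\gamma'<1$ with $2\omega(\gamma')<1$. By (23), $\mathbb E[\mu(W^{\gamma'})^2]<\infty$. Hölder's inequality and (12) give
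$$\mathcal E_M\le CM^{-\gamma}H^C\mu(W^{\gamma'})^{\gamma/\gamma'}.$$
A second use of Hölder's inequality gives $\mathbb E\,\mathcal E_M^2=O(M^{-2\gamma})=o(M^{-\kappa})$. By Theorem 3.6(i) with $J=1$, it suffices to prove the two asymptotic formulas for $\nabla d_1^M$.

*Step 3: the first term.* Let $n=M-1$ and $f(u)=1-e^{-u}\log(1+e^u)$. By (3),
$$d_1^M=M\log\frac Mn-\frac Mn+\frac Mn\,\mathbb Q_\theta\big[f(\log W-\log n)\big].$$
Put $\tilde f(u)=f(u)-\mathbf 1_{\{\kappa>1\}}e^u/2$, with the indicator evaluated at the fixed $\theta$. We differentiate using (22). This is justified because $f'$ is bounded and, when $\kappa>1$, $W$ has a moment of order above one, uniformly near $\theta$. We get
$$\nabla d_1^M=\mathbf 1_{\{\kappa>1\}}\frac M{n^2}\nabla c_1+\frac Mn\Big(I_{00}\nabla c_0-I_{10}\frac{\nabla\kappa}\kappa+I_{01}\frac{\nabla\kappa'}{\kappa'}\Big),\tag{24}$$
where
$$I_{ij}=E\big[\tilde f'(c_0+T-T'-\log n)\,T^iT'^j\big].$$
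The density of $T$ is $\sqrt{\kappa/\pi}\,t^{-1/2}e^{-\kappa t}$. Let $A_j=\sqrt{\kappa/\pi}\,E[T'^je^{\kappa(c_0-T')}]$, so that $A_0=A$.

*The case $\kappa\ne1$.* We have
$$|\tilde f(u)|+|\tilde f'(u)|\le C\min\big(e^{\lceil\kappa\rceil u},e^{\lfloor\kappa\rfloor u}\big).$$
The event $\{T\le\varepsilon\log n\}$ contributes $O(n^{-(1-\varepsilon)\lceil\kappa\rceil}\log n)$ to $I_{ij}$. For small $\varepsilon$, this is smaller than $n^{-\kappa}$ by a power of $n$.

On the complement, substitute $T=u+\log n+T'-c_0$. The factor $(T/\log n)^{i-1/2}$ tends to one and is at most $C(1+|u|+T')$. Dominated convergence gives
$$n^\kappa(\log n)^{1/2-i}I_{ij}\longrightarrow A_j\int_{\mathbb R}\tilde f'(u)e^{-\kappa u}\,du .$$
Integrate by parts, substitute $x=e^u$, and integrate by parts again. The integral becomes
$$\frac\kappa{1+\kappa}\int_0^\infty\Big(\frac x{1+x}-\mathbf 1_{\{\kappa>1\}}x\Big)x^{-1-\kappa}\,dx=\frac{\kappa\pi}{(1+\kappa)\sin\pi\kappa},$$
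by Euler's beta integral. Thus $I_{10}$ dominates the bracket in (24). Since $M/n^2=M^{-1}+O(M^{-2})$, the first formula follows.

*The case $\kappa=1$.* Substitute $T=x\log n$, and put $u=c_0-T'+(x-1)\log n$. Then
$$n(\log n)^{-i-1/2}I_{ij}=\pi^{-1/2}\,E\int_0^\infty x^{i-1/2}\,T'^j\,e^{c_0-T'}f'(u)e^{-u}\,dx .$$
The factor $f'(u)e^{-u}$ tends to $\frac12$ for $x<1$ and to $0$ for $x>1$. Since $0\le f'(u)\le\min(e^u,1)$, we have $e^{c_0-T'}f'(u)e^{-u}\le\min(e^{c_0},n^{1-x})$. By dominated convergence, the limit is $A_j/(2i+1)$. Inserting this in (24) gives the second formula.

Finally, $A\nabla\kappa\ne0$, so the bias is not $O(M^{-1})$ when $\kappa\le1$. ∎

## References

- Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.
- Chagneux, M., Müller, M., Gloaguen, P., Le Corff, S. and Olsson, J. (2026). Efficient online variational estimation via Monte Carlo sampling. arXiv:2602.06579.
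- Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference. arXiv:2410.12035.
- Del Moral, P., Doucet, A. and Singh, S. S. (2015). Uniform stability of a particle approximation of the optimal filter derivative. *SIAM J. Control Optim.* 53.
- Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024, revised 2026). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
- Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. *NeurIPS*.
- Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* 119.
- Douc, R. and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. *Ann. Statist.* 40.
- Kleptsyna, M. L. and Veretennikov, A. Yu. (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141.
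- Maddison, C. J. et al. (2017). Filtering variational objectives. *NeurIPS*.
- Mastrototaro, A., Müller, M. and Olsson, J. (2024). Recursive learning of asymptotic variational objectives. arXiv:2411.02217.
- Merhav, N. and Sason, I. (2020). An integral representation of the logarithmic function with applications in information theory. *Entropy* 22.
- Nowozin, S. (2018). Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*.
- Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* 23.
- Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52.
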